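\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,url}

\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Fair}{\mathsf{Fair}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\init}{\mathrm{init}}

\title{Fairness for Weak Memory Verification:\\ A Short Proof of Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Fairness for Weak Memory: A Short Proof of Equivalence}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Abdulla, Atig, Godbole, Krishna, and Vahanwala that
three notions of fairness agree on whether a concurrent program with finitely
many control states, running under weak memory, meets an $\omega$-regular
specification. The notions are $\alpha$-fairness in the machine restricted to
a sufficiently large size bound, $\alpha$-fairness with infinitely many visits
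to plain (fully synchronized) configurations, and probability $1$ in a Markov
chain that almost surely makes such visits. As in the original statement, such
a chain is taken as given; one exists whenever the memory model enforces
per-location coherence.

We give a short, self-contained proof. In place of connectivity graphs and
their bottom strongly connected components, it uses a direct comparison of two
runs. The comparison shows that a single fair counterexample refutes the
specification in all three senses at once.
\end{abstract}

\section{Introduction}

Under weak memory, a value written by one process may stay invisible to the
others for an arbitrarily long time. It can wait in a buffer, or reach some
processes long before the rest. For instance, the program
\begin{center}
\texttt{x = 1;} \qquad$\big\|$\qquad \texttt{while (x != 1) \{\}}
\end{center}
fails to terminate if the write never reaches the second process, however
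often that process is scheduled. A useful account of liveness has to exclude
such executions by a fairness assumption. Several assumptions are plausible,
and one would like to know that correctness does not depend on the choice.

\subsection{Preliminaries: Programs and Specifications}

We work in the setting of Abdulla et al.\ \cite{unified}. A program has $n$
processes, finitely many registers, a finite set $\X$ of shared locations, and
a finite data domain. Its program counters and register values range over a
finite set $C$ of \emph{control states}. A specification is an
$\omega$-regular subset of $C^\omega$. The program and the memory model
together determine an \emph{executing machine}. This machine usually has
infinitely many configurations, as pending operations can pile up.

\subsection{Fairness and Verification}

Three ways to restrain the machine are considered in \cite{unified}. One can
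bound the size of its configurations, require it to return forever to fully
synchronized configurations, or resolve its choices at random so that it
almost surely returns. The first two are combined with $\alpha$-fairness, a
strong form of transition fairness. The main result \cite[Thm.~2]{unified} is
that all three give the same answer once the bound is large enough.

The proof there builds a labeled connectivity graph for each bound, shows that
these graphs stabilize, and extracts the bottom strongly connected components
(BSCCs) of the limit. It then argues, for each notion of fairness, that every
reachable BSCC is realized and that no other long-run behavior occurs. It thus
classifies all fair behaviors before comparing the three notions.

\subsection{Our Contributions}

We prove the theorem without this classification. Call a configuration
\emph{small} if its size is at most a constant that depends only on $n$ and
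$|\X|$. In the product with the specification automaton, the argument rests on
one observation:
\begin{quote}
If a small state recurs in one fair run, then every fair run that visits this
state even once receives the same verdict.
\end{quote}
The two runs may be fair in different senses. A single rejected fair run
therefore yields a finite path all of whose fair continuations are rejected,
and this path refutes all three assertions together.

\begin{description}
\item[Modeling] We use two elementary facts about the machine, which we derive
from its rules (Lem.~\ref{machine}). We do not need bounded fair runs to
return to fully synchronized configurations, as the original proof does.
\item[Verification] The proof of Thm.~\ref{main} uses no auxiliary graph, no
decomposition into components, and no absorption probabilities. Its only
probabilistic ingredients are that random runs are fair (Lem.~\ref{random})
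and that finite paths have positive probability. Stutter-insensitivity of the
specification, assumed in \cite{unified}, is not needed.
\end{description}

We make explicit two points that are implicit in the original statement.
Fairness of a bounded run refers to the transitions that respect the bound,
and the Markov chain in the third assertion is assumed to exist.
Sec.~\ref{scope} shows that the theorem is false without either of them, and
that the second is automatic for all models of \cite{unified} other than WRA
and FIFO.

\subsubsection{Structure of the Paper}
Sec.~\ref{modeling} recalls the machine. Sec.~\ref{fairness} defines the
fairness notions and proves their equivalence. Sec.~\ref{related} discusses
earlier work, and Sec.~\ref{perspective} concludes.

\section{Modeling}
\label{modeling}

We recall the part of the model of \cite[Secs.~2--3]{unified} that we need.
The executing machine $\M$ is a transition system with initial configuration
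$\gamma_\init$; let $\Gamma$ be its set of reachable configurations. A
configuration $\gamma$ exposes a control state $c(\gamma)\in C$. Besides
program counters and registers, it contains a speculation tracker and a
transaction buffer for each process, and one message propagation unit.

\subsection{Transaction Buffer}

The speculation tracker runs ahead of the program counter (PC) and appends the
reads, writes, and fences it meets to the buffer. Dependencies and fences
restrict which entries may overtake older ones. A read leaves the buffer once
it has been satisfied and crossed by the PC. A write leaves as soon as it has
been both crossed by the PC and flushed, and flushing inserts one message into
the propagation unit. Mispredicted entries are discarded. We regard an atomic
read-modify-write, including one that implements a full fence, as a single
step that removes its entry and inserts at most one message. Other fences
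insert no message.

\subsection{Message Propagation Unit}

The unit is a partial order of write messages and fence declarations. It
starts with one message per location. A message records its location, value,
and writer, a flag, the processes that have \emph{seen} it, and the processes
to which it is \emph{redundant}. Messages with the same writer and location
are totally ordered. Each process always has a non-redundant message for each
location, and a message redundant to everyone is deleted.

In a \emph{silent update}, a process $p$ picks any message $v$ that is not
redundant to it and marks it as seen. All messages $u<v$ to the same location
then become redundant to $p$. Silent updates never insert a message or erase a
redundancy mark.

We store only the latest fence declaration of each process, keeping the order
that older ones induced. The rules consult older declarations only through
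that order. Some such convention is also needed in \cite{unified}, where the
plain configurations defined next form a finite set.

\begin{definition}[Size, Plain and Small Configurations]
The \emph{size} of a configuration is its number of buffer entries plus its
number of write messages. A configuration is \emph{plain} if all buffers are
empty, each tracker is at its PC, and each location has exactly one message,
seen by all processes. It is \emph{small} if its size is at most
$k=(n^2+1)|\X|$.
\end{definition}

The initial configuration is plain, and plain configurations are small.

\begin{lemma}
\label{machine}
\textup{(a)} There are finitely many configurations of each size.
\textup{(b)} From every configuration, a small one is reachable by a nonempty
path along which the size never increases.
\end{lemma}

\begin{proof}
(a) The size bounds the number of entries and messages, there are at most $n$
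fence declarations, and all recorded data range over finite sets.

(b) Begin with any silent update, so that the path is nonempty. Then, without
speculating further, repeatedly retire the oldest entry of a nonempty buffer,
advancing the PC as needed. This entry has nothing to overtake or wait for. If
it is an unflushed write, let the PC cross it before flushing. A message is
then inserted only in a step that removes an entry, so the size does not grow.

Once the buffers are empty, perform silent updates until none can add a
redundancy mark. Now, for each reader, writer, and location, at most one
message of that writer to that location is non-redundant to the reader: given
two, an update with the later would mark the earlier. Every stored message is
non-redundant to some reader. So at most $n^2|\X|$ messages remain, besides at
most $|\X|$ initial ones.
\qed
\end{proof}

\section{Fairness for Verification}
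\label{fairness}

\subsection{Model Checking}

For $N\ge k$, let $\M_N$ be the restriction of $\M$ to configurations of size
at most $N$, and let $\M_\infty=\M$. By Lem.~\ref{machine}, these systems are
countable and free of deadlocks, and $\M_N$ is finite when $N$ is. A
\emph{run} is an infinite path from the initial configuration.

\begin{definition}[Synchronous Composition]
Let $\A$ be a deterministic finite automaton with states $Q$, initial state
$q_0$, and transition function $\Delta:Q\times C\to Q$. The product
$\M_N\times\A$ starts in $(\Delta(q_0,c(\gamma_\init)),\gamma_\init)$. It has a
transition $(q,\gamma)\to(\Delta(q,c(\gamma')),\gamma')$ for each $q\in Q$ and
each transition $\gamma\to\gamma'$ of $\M_N$.
\end{definition}

We identify a run with its unique lift to the product. A \emph{state}
$(q,\gamma)$ is small, or plain, if $\gamma$ is. Something \emph{recurs} in a
run if it occurs infinitely often. Given a Muller condition $\F\subseteq 2^Q$,
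a run is \emph{accepted} if its set of recurring automaton states belongs to
$\F$, that is, if $\A$ accepts its trace of control states. Otherwise it is
\emph{rejected}.

\subsection{Transition and Memory Fairness}

\begin{definition}[$\alpha$-Fairness]
Let $k\le N\le\infty$. A run of $\M_N$ is \emph{$\alpha$-fair in $\M_N$} if,
for every deterministic finite automaton $\B$ over $C$, each transition of
$\M_N\times\B$ whose source recurs is taken infinitely often.
\end{definition}

\begin{definition}[Memory Fairness]
For finite $N$, the set $\Fair_N$ of \emph{$N$-bounded $\alpha$-fair runs}
consists of the runs that are $\alpha$-fair in $\M_N$. The set $\Fair_\infty$
of \emph{repeatedly plain $\alpha$-fair runs} consists of the runs that are
$\alpha$-fair in $\M$ and visit plain configurations infinitely often.
\end{definition}

\subsection{Probabilistic Memory Fairness}

\begin{definition}[Memory-Fair Chains]
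A \emph{Markov chain on $\M_N$} assigns a positive probability to every
transition of $\M_N$, with total $1$ out of each configuration. A chain on
$\M$ is \emph{memory fair} if almost every run visits plain configurations
infinitely often.
\end{definition}

The following fact is classical \cite{pnuelizuck}.

\begin{lemma}
\label{random}
For $k\le N\le\infty$, almost every run of a Markov chain on $\M_N$ is
$\alpha$-fair in $\M_N$.
\end{lemma}

\begin{proof}
Fix an automaton $\B$, a time $m$, and a transition $s\to t$ of
$\M_N\times\B$. As $\B$ is deterministic, the product is a Markov chain, in
which this transition has some probability $\varepsilon>0$. The probability of
visiting $s$ at least $j$ times after time $m$ without ever again taking the
transition is at most $(1-\varepsilon)^j$. So the probability of doing so
infinitely often is $0$. Up to renaming automaton states, there are countably
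many choices of $\B$, $m$, and $s\to t$.
\qed
\end{proof}

\subsection{Equivalence of Fairness Notions}

\begin{theorem}[{Equivalence, \cite[Thm.~2]{unified}}]
\label{main}
Let $\M$ be the executing machine of a program, and let $\A$ be a
deterministic Muller automaton over its control states. There is an $N_0$,
depending only on $\M$ and $\A$, such that for every integer $N\ge N_0$ and
every memory-fair Markov chain on $\M$ the following are equivalent.
\begin{enumerate}
\item Every $N$-bounded $\alpha$-fair run is accepted.
\item Every repeatedly plain $\alpha$-fair run is accepted.
\item A run of the chain is accepted with probability $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Reachability refers to $\M\times\A$. A \emph{target} is a set $\{t\}$ with $t$
a small state, or a set $\{q\}\times\Gamma$ with $q\in Q$. For each small
state and each target reachable from it, choose one path from the state to the
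target. Finitely many paths are chosen; let $N_0\ge k$ bound the sizes on
them.

Fix $N\ge N_0$, and call the runs in $\Fair_N\cup\Fair_\infty$ \emph{fair}.
Let $\Prob_\infty$ be the given chain, and let $\Prob_N$ be the chain on
$\M_N$ that picks transitions uniformly. For both $i\in\{N,\infty\}$, the
chosen paths lie in $\M_i\times\A$, and $\Prob_i(\Fair_i)=1$ by
Lem.~\ref{random} and memory fairness.

In a run from $\Fair_i$, recurrence propagates along the transitions, and
hence the paths, of $\M_i\times\A$. So every fair run has a recurring small
state. Indeed, for $i=\infty$ one of the finitely many plain states recurs,
and for $i=N$ some state recurs and Lem.~\ref{machine}(b) applies. Moreover:
\begin{quote}
$(\ast)$\quad If a small state $s$ recurs in a fair run, then the targets that
the run visits infinitely often are exactly those reachable from $s$.
\end{quote}
A target visited infinitely often is visited after $s$, and so is reachable
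from it. Conversely, recurrence propagates from $s$ along the chosen paths.

If all fair runs are accepted, then 1 and 2 hold, and so does 3 because
$\Prob_\infty(\Fair_\infty)=1$. Suppose instead that a fair run $\rho$ is
rejected, and let $s$ be a small state that recurs in $\rho$.

\emph{Every fair run $\sigma$ that visits $s$ is rejected.} To see this, let
$t$ be a small state that recurs in $\sigma$. It is reachable from $s$, so by
$(\ast)$ it also recurs in $\rho$. Applying $(\ast)$ at $t$ to both runs shows
that they visit the same targets infinitely often. In particular, the same
automaton states recur in both.

The initial state is small and reaches $s$, so a chosen path leads from it to
$s$. This path is followed with positive probability under both $\Prob_N$ and
$\Prob_\infty$. As $\Prob_i(\Fair_i)=1$, the rejected runs in $\Fair_i$ have
positive $\Prob_i$-probability for both $i$. Hence 1, 2, and 3 all fail.
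\qed
\end{proof}

\subsection{Verification Algorithms}

The reduction of qualitative verification to reachability given in
\cite{unified} also follows from $(\ast)$. Let $R(t)$ be the set of automaton
states reachable from a state $t$ of $\M\times\A$.

\begin{corollary}
Under the hypotheses of Thm.~\ref{main}, its three assertions fail if and only
if there is a reachable plain state $s$ such that $R(t)\notin\F$ for every
plain state $t$ reachable from $s$.
\end{corollary}

\begin{proof}
If $\rho\in\Fair_\infty$ is rejected, take a plain $s$ that recurs in it. By
$(\ast)$, each plain $t$ reachable from $s$ recurs too, and $R(t)$ is the set
of automaton states recurring in $\rho$. Conversely, a state $s$ as described
is visited with positive probability, and hence by some
$\sigma\in\Fair_\infty$. Applying $(\ast)$ to a plain state that recurs in
$\sigma$ shows that $\sigma$ is rejected.
\qed
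\end{proof}

The criterion takes finitely many reachability queries, each from a plain
state to a plain state or an automaton state.

\subsection{Scope of the Theorem}
\label{scope}

This subsection is not used in the proof above. It shows that our reading of
the original statement loses nothing.

\subsubsection{Existence of the Chain}
A model enforces \emph{per-location coherence} if all messages to a location
are totally ordered. Those redundant to a given process then form a proper
initial segment. This covers TSO, PSO, RMO, ARMv8, POWER, SRA, and PSI as
instantiated in \cite{unified}.

\begin{proposition}
\label{exists}
Under per-location coherence, $\M$ has a memory-fair Markov chain.
\end{proposition}

\begin{proof}
Every configuration $\gamma$ can reach a plain one: empty the buffers as in
Lem.~\ref{machine}, let each PC catch up with its tracker, and update every
process with the last message to every location. Let $d(\gamma)$ be the length
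of a shortest path to a plain configuration. Choose positive transition
probabilities so that, when $d(\gamma)\ge1$, some transition decreasing $d$
has probability at least $1-(d(\gamma)+1)^{-2}$. From any $\gamma$, a plain
configuration is then reached within $d(\gamma)$ steps with probability at
least $\prod_{j\ge2}(1-j^{-2})=1/2$. Repeating this trial shows that, from any
time on, a plain configuration is almost surely visited.
\qed
\end{proof}

For WRA and FIFO, Thm.~\ref{main} applies whenever a memory-fair chain exists.
Without one, even assertions 1 and 2 can differ. Under FIFO, each process
keeps a local copy of memory, which is overwritten by its own writes and by
those it receives. Consider
\begin{center}
\texttt{x = 1; while (true) \{a = x;\}}\\
$\|$\\
\texttt{x = 2; while (true) \{b = x;\}}
\end{center}
with the specification ``eventually always $a=b$''. A repeatedly plain
$\alpha$-fair run performs both writes and later reaches a configuration with
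a single message, which both processes go on to read. So 2 holds. However,
both processes may first write and then receive each other's write, after
which their reads give $a=2$ and $b=1$ forever. For all large $N$, this finite
path extends to a run in $\Fair_N$ by Lem.~\ref{random}. So 1 fails.

\subsubsection{Fairness Relative to the Bound}
Suppose that an $N$-bounded run had to be $\alpha$-fair in $\M$ rather than in
$\M_N$. For the program \texttt{while (true) \{x = 1;\}} under TSO, every
configuration can reach arbitrarily large ones. A bounded run has a recurring
configuration, so it cannot be $\alpha$-fair in $\M$. Assertion 1 would then
hold vacuously, even for an automaton that rejects everything, while 3 would
fail for the chain of Prop.~\ref{exists}.

In this example, bounded runs have probability $0$ in every chain on $\M$.
Positive probability in $\M$ therefore does not by itself supply a bounded
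fair run, which is why our proof also uses $\Prob_N$.

\section{Related Work}
\label{related}

\subsection{Fairness}

The machine, the three notions, and Thm.~\ref{main} are due to Abdulla et
al.\ \cite{unified}. Their earlier paper \cite{cav} proves the equivalence for
termination and repeated reachability, following work on probabilistic TSO
\cite{ptso}. Our choice of $N_0$ is their observation that finitely many
reachability facts have witnesses of bounded size. Lem.~\ref{machine}(b) is a
weaker form of their remark that flushes and silent updates lead to
configurations of minimal size.

The notion of $\alpha$-fairness and its connection with probability $1$ go
back to Pnueli and Zuck \cite{pnuelizuck}. Baier and Kwiatkowska \cite{baier}
study this connection for more general fairness notions. Varacca and
V\"olzer \cite{varacca} show that topological and probabilistic largeness
agree for $\omega$-regular properties of finite-state systems. These results
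compare fairness and probability within one system, whereas Thm.~\ref{main}
also compares a system with its truncations. A declarative approach to
fairness under weak memory is developed in \cite{lahav}, and a deductive
method for liveness in \cite{bargmann}.

\subsection{Finite Attractors}

In a memory-fair chain, the plain configurations form a finite attractor.
Analyzing an infinite chain through a graph on such a set is a technique from
probabilistic lossy channel systems \cite{faulty}; see also \cite{decisive}.
Bertrand, Bouyer, Brihaye, and Carlier \cite[Sec.~5]{tameable} develop it for
Muller conditions. Apart from \cite{unified,cav}, theirs is the closest
argument we know. It covers the probabilistic assertion and also proceeds
through the BSCCs of an auxiliary graph. The fact behind $(\ast)$, that
recurrence propagates along paths, is standard and underlies all these works.
What we add is the direct comparison of two runs, possibly of different
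machines, which makes the graph and its decomposition unnecessary for the
equivalence.

\section{Perspective}
\label{perspective}

Weak memory enters the proof of Thm.~\ref{main} only through
Lem.~\ref{machine} and the smallness of the initial and plain configurations.
The proof therefore applies to any transition system with a size function that
has these properties. Like the original, it gives no explicit value of $N_0$.
Bounding $N_0$ for a particular memory model is a separate question, for which
it suffices to bound the sizes needed on reachability witnesses.

\end{document}
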